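# The price of robustness for self-organizing lists with Zipfian accesses

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online list update problem, items are kept in a list, an access costs the position of the requested item, and the list may be reordered between accesses. A self-organizing rule keeps no statistics: it advances the requested item by an amount that depends only on where the item was found. Transposition is nearly optimal for i.i.d. accesses but fails on adversarial ones. Move-to-Front is 2-competitive on every sequence but loses a constant factor on Zipfian accesses. Indyk, Quaye, Rubinfeld and Silwal asked for a policy with both strengths, and for an analysis of the bucketing policies suggested by their reinforcement learning experiments.

We determine the trade-off between the two goals. The best $c$-competitive deterministic rule costs $1+\Theta(1/c)$ times the optimum under Zipf($\alpha$) accesses, for every $0<\alpha<2$. The upper bound is attained by the Move-Fraction rule of Sleator and Tarjan and by bucketing with geometrically growing buckets. Up to an additive constant it holds for every access distribution, and for fixed $c$ the total cost of converging from any initial list is $O(n^2\log^2 n)$. For randomized rules we prove a lower bound of $1+\Omega(1/c^2)$. Thus no such rule is both constant-competitive and asymptotically optimal on Zipfian accesses, while any unbounded competitive ratio is enough. Neither proof uses reversibility or a formula for the stationary distribution.

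**Keywords:** list update, self-organizing lists, online algorithms, best of both worlds

## 1. Introduction

The list update problem has been studied in two models. In both, we maintain a list of $n$ items and pay the position of each requested item. In the stochastic model of McCabe (1965), requests are drawn i.i.d. from an unknown distribution $p$, and the benchmark is the cost $\mathrm{OPT}(p)$ of the list sorted by probability. In the adversarial model of Sleator and Tarjan (1985), requests are arbitrary, and the benchmark is the best offline algorithm. We call the two performance ratios the *stochastic ratio* and the *competitive ratio*.

The two models favor opposite algorithms. Let Zipf($\alpha$) denote the distribution $p_i\propto i^{-\alpha}$. Move-to-Front (MTF) is 2-competitive, but its stochastic ratio under Zipf(1) tends to $\ln 4$. Transposition, which advances the requested item by one position, has competitive ratio $\Omega(n)$. However, Indyk et al. (2025) proved that its stochastic ratio under Zipf($\alpha$) is $1+o(1)$ for $0<\alpha\le2$. Coester (2026) then bounded its stationary cost by $\mathrm{OPT}(p)+1$ for every $p$, and Mizgerd (2026) showed that it reaches $\mathrm{OPT}(p)+O(1)$ after $n^{29}$ accesses.

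Indyk et al. (2025) went on to look for a policy that is near-optimal on i.i.d. accesses, withstands adversarial accesses and converges quickly, all without frequency counters. Their reinforcement learning agent appeared to divide the list into buckets and to run MTF locally. They left the analysis of such policies open.

We study this question for *rules*, meaning algorithms that move only the requested item and choose its new position from its old position alone. Our main result identifies how much stochastic performance a rule must give up in order to be robust.

**Theorem 1.1** *Fix $0<\alpha<2$. Let $c\ge4$, and let $n$ be sufficiently large in terms of $\alpha$ and $c$. The smallest stochastic ratio under Zipf($\alpha$) of a $c$-competitive deterministic rule is $1+\Theta(1/c)$. The implied constants depend only on $\alpha$.*

Each half holds in a stronger form. The Move-Fraction rule $\mathrm{MF}_\varepsilon$ advances an item found at position $y\geq 2$ by $\lceil\varepsilon y\rceil$ positions.

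**Theorem 1.2** *Let $0<\varepsilon\le1/2$. The rule $\mathrm{MF}_\varepsilon$ is $(2/\varepsilon)$-competitive. For every distribution $p$, every initial list and every $T$, its expected total cost on $T$ i.i.d. accesses is at most*
$$T\cdot\big((1+O(\varepsilon))\,\mathrm{OPT}(p)+O(1)\big)+O\big(\varepsilon^{-2}n^2\log^2n\big),$$
*with absolute implied constants.*

**Theorem 1.3** *For each $0<\alpha<2$ there are $\beta,C>0$ such that the following holds for all $c\geq1$ and $n\ge Cc^2$. Under Zipf($\alpha$), every $c$-competitive deterministic rule has stochastic ratio at least $1+\beta/c$, and every $c$-competitive randomized rule has stochastic ratio at least $1+\beta/c^2$.*

Theorem 1.3 says that no rule combines the guarantees of MTF and Transposition. Theorem 1.2 says that the combination fails only narrowly. If the competitive ratio may grow with $n$, however slowly, then one rule has stationary cost $(1+o(1))\mathrm{OPT}(p)+O(1)$ for all $p$.

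Convergence is also fast. Under Zipf(1) we have $\mathrm{OPT}=\Theta(n/\log n)$, so the last term of Theorem 1.2 is absorbed after $O(\varepsilon^{-3}n\log^3n)$ accesses. Transposition needs $\Omega(n^2)$ accesses to remove a constant fraction of the inversions of a reversed list.

We derive Theorem 1.2 from a bound for all monotone rules (Theorem 3.1). In Section 5 we apply both halves to bucketing rules and determine their two ratios.

## 2. Preliminaries and Cost Model

Let $n\ge2$. A list is a permutation $\pi$ of $[n]$, where $\pi(i)$ is the position of item $i$. We write $\sigma=\pi^{-1}$, and $q_x=p_{\sigma(x)}$ for the probability that position $x$ is requested. Number the items so that $p_1\ge\dots\ge p_n$. Then
$$\mathrm{Cost}(\pi)=\sum_x x\,q_x,\qquad \mathrm{OPT}(p)=\sum_i i\,p_i .$$

A *randomized rule* is given by probabilities $b(t,y)$ for $t\le y$. When the item at position $y$ is requested, it is reinserted at position $t$ with probability $b(t,y)$, independently of the past. The items it passes each move back by one. A *deterministic rule* always uses the same position $f(y)\le y$, and its jump length is $d(y)=y-f(y)$.

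Rules do not see item names and keep no state besides the list. Our lower bounds therefore do not cover the trained agent of Indyk et al. (2025), which sees names and stores learned weights.

**Cost Model.** Moving the requested item forward is free, and any other exchange of adjacent items costs 1. A rule is *$c$-competitive* if, on every fixed sequence, its expected cost is at most $c$ times the offline optimum plus a constant independent of the sequence.

Under i.i.d. accesses a rule defines a Markov chain on lists. Its stochastic ratio is $\mathbb E_{\pi\sim Q}[\mathrm{Cost}(\pi)]/\mathrm{OPT}(p)$, where $Q$ is a stationary distribution. If there are several, our bounds hold for each of them.

The inversion argument of Sleator and Tarjan (1985) gives the competitive ratio of a deterministic rule exactly. We include the proof for completeness.

**Lemma 1** *The competitive ratio of a deterministic rule is $\max_{y\le n}\,2y/(d(y)+2)$.*

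**Zipfian Access Distribution.** For Zipf($\alpha$) with $0<\alpha<2$ we have $\mathrm{OPT}=\Theta(n^2p_n)$, which tends to infinity with $n$. For $\alpha<1$ it is $\Theta(n)$.

**Other related works.** Rivest (1976) found the stationary distribution of Transposition. The results of Indyk et al. (2025), Coester (2026) and Mizgerd (2026) all use his formula. We know of no such formula for Move-Fraction or bucketing, whose chains are in general not reversible. The stochastic ratio of MTF is at most $\pi/2$ (Chung et al., 1988). Hester and Hirschberg (1985) survey rules lying between MTF and Transposition. Our bucketing rule is the list version of the caching policy LRU($\mathbf m$), which has been studied through approximations (Gast and Van Houdt, 2017).

With auxiliary memory the trade-off disappears. Blum et al. (2003) give a randomized algorithm that is constant-competitive and is also within $1+\varepsilon$ of the best static list.

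We borrow three ideas besides Lemma 1. Writing the excess cost as an integral of inversion counts over thresholds appears in Mizgerd (2026). Polynomial Lyapunov functions for exclusion processes with two types of particles appear in Belitsky et al. (2001). Bounding the speed of a distribution by its entropy dissipation is the idea behind the speed limits of Shiraishi et al. (2018).

## 3. Theoretical Analysis: The Upper Bound

This section and the next give the structure of the proofs. The proofs of all lemmas are in Appendix A.

A *monotone rule* is a nondecreasing, unbounded map $f$ on the positive integers with $f(1)=1$ and $f(y)<y$ for $y\ge2$. It acts on a list of length $n$ by restriction. Define
$$g(t)=\max\{y:f(y)\le t\},\qquad F(t)=g(t)-t\ge1,\qquad \mathrm{span}(x)=g(x)-f(x)+1 .$$
Thus $\mathrm{span}(x)=d(x)+F(x)+1$. We call $(t,y)$ an *edge* if a jump from $y$ passes position $t$. This means $f(y)\le t<y$, or equivalently $t<y\le g(t)$.

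For $\kappa\ge1$, the rule is *$\kappa$-regular* if $d(y)\le\kappa F(t)$ on every edge $(t,y)$. The rules in our applications are 2-regular. Any monotone rule whose jumps have length at most $k$ is $k$-regular.

**Theorem 3.1** *Let $f$ be a $\kappa$-regular monotone rule and let $M=4+\ln(2\kappa)$. For every $p$ there is a function $\Phi$ on lists such that, for every list $\pi$ and its random successor $\pi'$,*
$$\mathrm{Cost}(\pi)-\mathrm{OPT}(p)+\mathbb E[\Phi(\pi')-\Phi(\pi)]\le41M\sum_xq_x\,\mathrm{span}(x).\tag{1}$$
*Moreover,*
$$0\le\Phi\le\tfrac32\,n^2\ln n\,\Big(1+\sum_{t=2}^n t\min\Big\{1,\frac{6\kappa}{d(t)F(t)}\Big\}\Big).\tag{2}$$

In stationarity the change in $\Phi$ has mean zero. So for bounded $\kappa$, the excess cost is at most a constant times the expected span of the requested position.

### 3.1. Proof Overview and Intuition

Fix a threshold $\theta>0$. Call an item *heavy* if its probability exceeds $\theta$, and *light* otherwise. Let $I_\theta$ count the pairs in which a light item precedes a heavy one. If there are $N$ heavy items, their positions sum to $N(N+1)/2+I_\theta$. Integrating over $\theta$ gives
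$$\mathrm{Cost}(\pi)-\mathrm{OPT}(p)=\int_0^1I_\theta\,d\theta.\tag{3}$$

The count $I_\theta$ is itself a poor potential. In a badly sorted list, all nearby items may have almost equal probabilities. A local rule then feels almost no push toward the sorted order.

We instead weight each exchange by a quadratic form in $\ell$, the number of light items ahead of it, and $h$, the number of heavy items behind it. Suppose first that every item were requested at the same rate $\theta$. Summation by parts shows that the cross term $\ell h$ produces a drift of order $-\theta I_\theta$, even though there is no bias. It also produces errors, linear in $\ell$ and $h$, wherever heavy and light items are close together. At those places the true rates differ from $\theta$ in the helpful direction, and the terms $\ell^2$ and $h^2$ pay for the errors.

The summation by parts must cope with jump lengths that vary along the list. For this we weight the edges so that they form a unit flow.

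### 3.2. Setup of the Proof

Pad the list with items of probability zero at positions $n+1,n+2,\dots$. They are always light and never move.

Consider the increasing random walk that starts at 1 and steps from $t$ to a uniform point of $\{t+1,\dots,g(t)\}$. Let $v_t>0$ be the probability that it visits $t$. It uses each edge out of $t$ with probability $\gamma_t=v_t/F(t)$, so
$$v_y=\sum_{t=f(y)}^{y-1}\gamma_t\qquad(y\ge2).\tag{4}$$
For an edge $(z,y)$, let $K(z,y)=\sum_{t=f(y)}^z\gamma_t$. This is the probability that $y$ is the first point of the walk beyond $z$.

Given $\theta$, let $\chi_t=1$ if the item at position $t$ is heavy, and $\chi_t=0$ otherwise. Let $\ell_t$ count the light items at positions $<t$, and let $h_t$ count the heavy items at positions $\ge t$. Put
$$w(\ell,h)=\ell^2+h^2+8M\ell h,\qquad G(\ell,h)=\sum_{j=1}^{\min(\ell,h)}w(\ell-j,\,h-j+1),$$
and write $w_t=w(\ell_t,h_t)$. With $\theta_0=n^{-2}$, the potential is
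$$\Phi=\frac1{4M}\int_{\theta_0}^1\Phi_\theta\,\frac{d\theta}\theta,\qquad\text{where}\qquad \Phi_\theta=\sum_{t=1}^{n-1}\gamma_t\,G(\ell_{t+1},h_{t+1}).$$

An edge $(z,y)$ is *sorted* if $z$ holds a heavy item and $y$ a light one. It is *inverted* if $z$ holds a light item and $y$ a heavy one.

### 3.3. Main Analysis

The first lemma collects the properties of the weights. Sums involving $K$ run over edges.

**Lemma 2**

*(a) For every $z$, $\sum_yK(z,y)=1$. On every edge, $K(z,y)\le1/(y-z)$ and $K(z,y)\le\gamma_z(F(z)+1)$.*

*(b) For every $y\ge2$, $\sum_zK(z,y)\le M$ and $v_y\le6\kappa/d(y)$.*

*(c) $\sum_{(z,y)}(q_z+q_y)K(z,y)^2/\gamma_z\le5\sum_xq_x\,\mathrm{span}(x)$.*

Next we split the drift into an unbiased part and a part of favorable sign. Let
$$A_\theta=\sum_{(z,y)}\gamma_z(\chi_z-\chi_y)w_z ,$$
where the sum is over all edges.

**Lemma 3**
$$\mathbb E[\Phi_\theta(\pi')-\Phi_\theta(\pi)]=\theta A_\theta-\sum_{(z,y)\text{ sorted or inverted}}\gamma_z\,|q_y-\theta|\,w_z .$$

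The unbiased part contains the negative multiple of $I_\theta$ that we need.

**Lemma 4**
$$A_\theta\le-4MI_\theta+2\sum_z\chi_zF(z)+8M\Big(\sum_{\text{sorted}}K(z,y)\,\ell_z+\sum_{\text{inverted}}K(z,y)\,h_z\Big).$$

It matters that $\ell_z$ appears on sorted edges and $h_z$ on inverted ones. In both cases the count can only grow as $\theta$ moves away from $q_y$, so the error is largest where the bias is largest. To use this, define
$$E_{z,y}(\theta)=8MK(z,y)\,s-\gamma_z\frac{|q_y-\theta|}{\theta}\,s^2,$$
where $s=\ell_z$ if the edge is sorted, $s=h_z$ if it is inverted, and $s=0$ otherwise.

**Lemma 5** *For every edge, $\int_{\theta_0}^1E_{z,y}(\theta)\,d\theta\le32M^2(q_z+q_y)K(z,y)^2/\gamma_z$.*

**Putting everything together.** Since $w_z\ge\ell_z^2+h_z^2$, Lemmas 3 and 4 give
$$\mathbb E[\Phi(\pi')-\Phi(\pi)]\le-\underbrace{\int_{\theta_0}^1I_\theta\,d\theta}_{\text{Estimate 1}}+\underbrace{\frac1{2M}\int_{\theta_0}^1\sum_z\chi_zF(z)\,d\theta}_{\text{Estimate 2}}+\underbrace{\frac1{4M}\sum_{(z,y)}\int_{\theta_0}^1E_{z,y}\,d\theta}_{\text{Estimate 3}} .$$
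Write $S=\sum_xq_x\,\mathrm{span}(x)\ge1$.

- Estimate 1 is at least $\mathrm{Cost}(\pi)-\mathrm{OPT}(p)-1/4$, by (3) and $I_\theta\le n^2/4$.
- Estimate 2 is at most $S/8$, since $\int_0^1\chi_z\,d\theta=q_z$ and $M\ge4$.
- Estimate 3 is at most $40MS$, by Lemmas 5 and 2(c).

This proves (1). For (2), note that $G(\ell_{t+1},h_{t+1})$ is a sum of at most $t$ values $w(\ell,h)$ with $\ell+h\le n$. Each is at most $n^2+2Mn^2\le3Mn^2$. Hence $\Phi\le\frac32n^2\ln n\sum_{t<n}t\gamma_t$. Finally, $\gamma_t\le1$ for all $t$, and $\gamma_t\le6\kappa/(d(t)F(t))$ for $t\ge2$ by Lemma 2(b). Theorem 3.1 follows. ∎

## 4. Theoretical Analysis: The Lower Bound

In this section the rule may be randomized and need not be monotone. The distribution is Zipf($\alpha$) with $0<\alpha<2$, and implied constants depend only on $\alpha$.

For $t<y\le n$, let $a(t,y)=\sum_{x\le t}b(x,y)$ be the probability that a jump from $y$ passes position $t$. The *crossing number* at $t$ is
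$$m_t=\sum_{y=t+1}^na(t,y).$$

**Theorem 4.1** *Let $n\ge16$, and suppose that $m_t\ge m\ge1$ for every $t\in[n/4,3n/4]$. Then the stochastic ratio of the rule is $1+\Omega(m/n)$.*

Theorem 1.3 follows by combining this with the next lemma.

**Lemma 6** *Let a rule be $c$-competitive, with $c\ge1$ and $n\ge65c$, and let $t\in[n/4,3n/4]$. Then $m_t=\Omega(n/c^2)$. If the rule is deterministic, then $m_t\ge n/(16c)$.*

### 4.1. Proof Overview and Intuition

Suppose that the stochastic ratio is $1+\eta$. Then a typical item lies within about $n\sqrt\eta$ of its correct position. Comparing this distance with a single jump of length $m$ suggests only $\eta\gtrsim(m/n)^2$. To obtain $m/n$ we must account for the accumulated effect of many jumps, for a rule about which we know almost nothing.

We do this by treating the *position* $t$ as time. Let $\mu_t$ be the law of an item chosen among those able to jump across $t$. This law must change substantially whenever $t$ moves by about $n\sqrt\eta$. So the curve $t\mapsto\mu_t$ has length at least about $1/\sqrt\eta$ in total variation.

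On the other hand, $\mu_t$ is the average of a pool of laws with total weight at least $m$. As $t$ decreases, one law enters the pool at each step, and the rule decides which laws leave. Stationarity forces a typical entering law to be within relative entropy $O(\eta)$ of the average. The leaving laws cannot carry away more relative entropy than has entered. So the length of the curve is $O(n\sqrt\eta/m)$. Comparing the two bounds gives $\eta\gtrsim m/n$.

### 4.2. Setup of the Proof

Draw the list from a stationary distribution, and let $\nu_t$ be the law of $\sigma(t)$. Define
$$\mu_t=\frac1{m_t}\sum_{y>t}a(t,y)\,\nu_y,$$
and set $\mu_t=\nu_t$ if $m_t=0$. Let $t_0=\lceil n/4\rceil$ and $t_1=\lfloor3n/4\rfloor$. The length of the curve is
$$L=\sum_{t=t_0+1}^{t_1}\|\mu_t-\mu_{t-1}\|_{\mathrm{TV}}.$$
We measure displacement by
$$\xi(u)=\int_u^1(u^{-\alpha}-x^{-\alpha})\,dx\ge0,\qquad\eta_t=\mathbb E\,\xi\big(\sigma(t)/t\big),\qquad\eta=\frac1n\sum_{t=t_0}^n\eta_t .$$
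We write $\mathrm{KL}$ for relative entropy, and we use Pinsker's inequality $\|\nu-\mu\|_{\mathrm{TV}}^2\le\mathrm{KL}(\nu\|\mu)/2$.

### 4.3. Main Analysis

First, displacement is expensive.

**Lemma 7** *The stochastic ratio is $1+\Omega(\eta)$.*

The next lemma is the only place where stationarity is used.

**Lemma 8** *For $t_0\le t\le n$, we have $\mathrm{KL}(\nu_t\|\mu_t)=O(\eta_t)$.*

The last two lemmas bound the length from both sides.

**Lemma 9** *If $m_t\ge m$ for $t_0\le t\le t_1$, then $L=O(n\sqrt\eta/m)$.*

**Lemma 10** *There is $\eta_*>0$, depending only on $\alpha$, such that if $\eta\le\eta_*$ and $n\ge16$, then $L=\Omega\big(n/(n\sqrt\eta+1)\big)$.*

**Putting everything together.** If $\eta\le\eta_*$, Lemmas 9 and 10 give $m\le C(n\eta+\sqrt\eta)$ for a constant $C$. Decrease $\eta_*$ so that $C\sqrt{\eta_*}\le1/2$. Since $m\ge1$, we get $\eta\ge m/(2Cn)$. If instead $\eta>\eta_*$, then $\eta\ge\eta_*m/n$ because $m\le n$. In both cases Lemma 7 proves Theorem 4.1. ∎

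## 5. Bucketing Algorithms

Indyk et al. (2025) describe buckets maintained by MTF, but do not fix how items pass between buckets. We use the following definition. Divide the positions into consecutive buckets of sizes $k_1\le k_2\le\cdots$. A requested item moves to the front of the preceding bucket, or to the front of the list if it is in the first bucket. A single bucket gives MTF, and buckets of size one give Transposition.

Let $s_j$ be the first position of bucket $j$. We call the buckets *$\varepsilon$-geometric* if $k_j=\lceil\varepsilon s_j\rceil$.

**Theorem 5.1**

*(a) With $B$ buckets of equal size $n/B$, the competitive ratio is $\Theta(B)$, and the stationary cost is $\mathrm{OPT}(p)+O(n/B)$ for every $p$. For $0<\alpha<1$ and $n$ sufficiently large, the stochastic ratio under Zipf($\alpha$) is $1+\Theta(1/B)$.*

*(b) With $\varepsilon$-geometric buckets and $0<\varepsilon\le1/2$, the rule is $(3/\varepsilon)$-competitive and satisfies the cost bound of Theorem 1.2. For $0<\alpha<2$ and $n$ sufficiently large, the stochastic ratio under Zipf($\alpha$) is $1+\Theta(\varepsilon)$.*

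So geometric bucketing attains the optimal deterministic trade-off, up to constant factors. The cost bound holds from every initial list, so it also covers the experiments of Indyk et al. (2025) in which the distribution changes between episodes. Each change adds $O(\varepsilon^{-2}n^2\log^2n)$ to the total cost, and the rule does not need to detect it.

Two gaps remain. For randomized $c$-competitive rules, the best stochastic ratio lies between $1+\Omega(1/c^2)$ and $1+O(1/c)$, and we do not know whether randomization helps. Also, our lower bound does not cover $\alpha=2$, where the cost is spread over all scales of the list.

## Appendix A. Omitted Proofs

**Proof of Lemma 1.** Let $\rho$ be the stated maximum. For the lower bound, always request the item at position $y$. The $d(y)+1$ items at positions $f(y),\dots,y$ are then requested cyclically, each at cost $y$. An offline algorithm keeps them at the front and pays $(d(y)+2)/2$ on average.

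For the upper bound, count the inversions between the rule's list and an offline list. Suppose the requested item is at position $y$ in the former and $j$ in the latter, and let both make their free moves. Each of the $j-1$ items preceding it in the offline list adds at most one inversion. At least $d(y)-(j-1)$ of the items passed by the rule follow it in the offline list, and each of these removes one inversion. So the count changes by at most $2j-(d(y)+2)$. A paid exchange adds at most one.

Hence the sum of $d(y)+2$ over all requests is at most twice the offline cost, plus $n^2$. The claim follows from $y\le\frac\rho2(d(y)+2)$. ∎

### A.1. Lemmas for the Upper Bound

**Proof of Lemma 2.** (a) The walk has exactly one first point beyond $z$, so $\sum_yK(z,y)=1$. Since $f$ is nondecreasing, $K(z,y)$ is nonincreasing in $y$, and so $K(z,y)\le1/(y-z)$. Since $f(y)\ge f(z)$, (4) gives $K(z,y)\le v_z+\gamma_z=\gamma_z(F(z)+1)$. For $z=1$ this bound is immediate.

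(b) Call $z\in[f(y),y)$ *near* if $g(z)-y\ge y-z$, and *far* otherwise. Since $g(z)+z$ is increasing, the near positions are $y-r,\dots,y-1$ for some $0\le r\le d(y)$.

If $z$ is near, then $g(z)\ge g(y-r)\ge y+r$. So $F(z)\ge r+1$, and a step from $z$ lands at $y$ or beyond with probability at least $1/2$. The walk therefore visits at most 2 near positions in expectation, which gives $\sum_{\text{near}}\gamma_z\le2/(r+1)$. If far positions exist, then $\sum_{\text{far}}\gamma_z=K(y-r-1,y)\le1/(r+1)$. By (4) and $K(z,y)\le v_y$,
$$v_y\le\frac3{r+1},\qquad\sum_{z\text{ near}}K(z,y)\le3.\tag{5}$$

If $z$ is far, then
$$F(z)+1\le2(y-z).\tag{6}$$
Taking $z=y-r-1$ and using regularity gives $r+1\ge d(y)/(2\kappa)$. This also holds when no position is far, since then $r=d(y)$. Hence $v_y\le6\kappa/d(y)$, and
$$\sum_zK(z,y)\le3+\sum_{j=r+1}^{d(y)}\frac1j\le4+\ln(2\kappa).$$

(c) By (a), $K(z,y)^2/\gamma_z\le K(z,y)(F(z)+1)$. For fixed $z$, the sum of the right side over $y$ is $F(z)+1$.

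Now fix $y$. Each far $z$ contributes at most 2, by (a) and (6). The near positions together contribute at most $3\,\mathrm{span}(y)$, by (5) and $F(z)+1\le\mathrm{span}(y)$. So the total coefficient of $q_x$ is at most
$$F(x)+1+2d(x)+3\,\mathrm{span}(x)\le5\,\mathrm{span}(x).\qquad∎$$

**Proof of Lemma 3.** By the definition of $G$, we have $G(\ell+1,h)-G(\ell,h-1)=w(\ell,h)$ for $\ell\ge0$ and $h\ge1$.

The pair $(\ell_{t+1},h_{t+1})$ depends only on the set of items in the first $t$ positions. It equals $(\ell_t+1,h_t)$ if $\chi_t=0$, and $(\ell_t,h_t-1)$ if $\chi_t=1$. A request at $y$ changes this set only if $(t,y)$ is an edge. In that case the item from $y$ replaces the item from $t$, so $G(\ell_{t+1},h_{t+1})$ changes by $(\chi_t-\chi_y)w_t$.

The expected change in $\Phi_\theta$ is therefore $\sum_{(t,y)}\gamma_tq_y(\chi_t-\chi_y)w_t$, where edges with $y>n$ contribute zero. To finish, substitute
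$$q_y(\chi_t-\chi_y)=\theta(\chi_t-\chi_y)-|q_y-\theta|\,|\chi_t-\chi_y|.\qquad∎$$

**Proof of Lemma 4.** All sums below are finite, since $\chi$ vanishes beyond $n$. Let $N$ be the number of heavy items. We use the identities
$$w_1=N^2,\qquad\sum_z\chi_z(2h_z-1)=N^2,\qquad I_\theta=\sum_y\chi_y\ell_y=\sum_y(1-\chi_y)h_y .$$
By (4),
$$\sum_{(t,y)}\gamma_t\chi_tw_t=\sum_tv_t\chi_tw_t=\chi_1w_1+\sum_{(t,y)}\gamma_t\chi_yw_y .$$
Substituting this into $A_\theta$ and writing $w_y-w_t=\sum_{z=t}^{y-1}(w_{z+1}-w_z)$ gives
$$A_\theta=\chi_1N^2+\sum_{(t,y)}\gamma_t\chi_y(w_y-w_t)=\chi_1N^2+\sum_{(z,y)}K(z,y)\,\chi_y\,(w_{z+1}-w_z).$$
The increments are
$$w_{z+1}-w_z=\begin{cases}2\ell_z+1+8Mh_z&\text{if }\chi_z=0,\\-(2h_z-1+8M\ell_z)&\text{if }\chi_z=1.\end{cases}$$
When $\chi_z=1$, write $\chi_y=1-(1-\chi_y)$ and use $\sum_yK(z,y)=1$. The terms coming from the constant 1 sum to $-N^2-8MI_\theta$. Hence
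$$A_\theta\le-8MI_\theta+\sum_{\text{inverted}}K(z,y)(2\ell_z+1+8Mh_z)+\sum_{\text{sorted}}K(z,y)(2h_z-1+8M\ell_z).\tag{7}$$

On an inverted edge we have $2\ell_z+1\le2\ell_y$. So Lemma 2(b) gives
$$\sum_{\text{inverted}}K(z,y)(2\ell_z+1)\le2M\sum_y\chi_y\ell_y=2MI_\theta.$$
On a sorted edge we have $h_z\le h_y+(y-z)$, and $K(z,y)(y-z)\le1$ by Lemma 2(a). So
$$\sum_{\text{sorted}}K(z,y)(2h_z-1)\le2MI_\theta+2\sum_z\chi_zF(z).$$
Inserting these two bounds into (7) proves the lemma. ∎

**Proof of Lemma 5.** If $q_z>q_y$, the edge is sorted exactly for $\theta\in[q_y,q_z)$, and is never inverted. If $q_z<q_y$, it is inverted exactly for $\theta\in[q_z,q_y)$, and is never sorted. Intersect the relevant interval with $[\theta_0,1]$. If the result is empty, or if $q_z=q_y$, there is nothing to prove.

Parametrize the intersection by the distance $u$ from its endpoint nearest to $q_y$. Then $|q_y-\theta|\ge u$ and $\theta\le q_z+q_y$. Since $\ell_z$ is nondecreasing in $\theta$ and $h_z$ is nonincreasing in $\theta$, the count $s=s(u)$ is nondecreasing in $u$ in both cases. With $J=\int s(u)\,du$, this gives
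$$J^2=2\int s(u)\int_0^us(u')\,du'\,du\le2\int u\,s(u)^2\,du .$$
Therefore
$$\int_{\theta_0}^1 E_{z,y}\,d\theta\le8MK(z,y)\,J-\frac{\gamma_zJ^2}{2(q_z+q_y)}.$$
Maximizing the right side over $J$ gives the claim. ∎

### A.2. Lemmas for the Lower Bound

**Proof of Lemma 6.** For a deterministic rule, Lemma 1 gives $d(y)\ge n/(2c)-2\ge n/(8c)$ for every $y>t$. So the jumps from the $\lfloor n/(8c)\rfloor\ge n/(16c)$ positions following $t$ all pass $t$.

For a randomized rule, let $k=\lfloor n/(65c)\rfloor\ge n/(130c)$. We show that $m_t>k^2/(8n)$. Suppose not. Generate requests in independent phases. In each phase, choose a uniformly random set $W$ of $k$ items and make $n$ independent uniform requests from $W$. An offline algorithm moves each item to the front at its first request in the phase, and pays at most $2kn$ per phase.

Let $Z$ count the items of $W$ at positions $>t$ in the rule's list. At the start of a phase, $\mathbb EZ\ge k/4$. A request decreases $Z$ by at most one, and it does so with probability at most $m_t/k$. So throughout the phase,
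$$\mathbb EZ\ge k/4-nm_t/k\ge k/8 .$$
Each request therefore costs the rule at least $t\,\mathbb EZ/k\ge n/32$ in expectation.

The sequence is independent of the rule's random choices, so we may average the competitive inequality over it. Letting the number of phases grow gives $c\ge n/(64k)>c$, a contradiction. ∎

**Proof of Lemma 7.** Extend $p$ to the function $p(x)=p_1x^{-\alpha}$, and let $P$ be an antiderivative of it. A change of variables gives
$$t\,p_t\,\xi(i/t)=\int_i^t\big(p_i-p(x)\big)\,dx=p_i(t-i)-P(t)+P(i).$$
Put $i=\sigma(t)$ and sum over $t$. The terms involving $P$ cancel, so
$$\mathrm{Cost}(\pi)-\mathrm{OPT}=\sum_t t\,p_t\,\xi(\sigma(t)/t).$$
Every term is nonnegative, and $tp_t\ge np_n/4$ for $t\ge t_0$. The expected excess is thus at least $n^2p_n\eta/4=\Omega(\eta)\cdot\mathrm{OPT}$. ∎

The remaining proofs need two elementary estimates. Let
$$\omega(x)=x-1-\ln x,\qquad\psi(x)=\big(1-\min(x,1/x)\big)^2 .$$

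**Lemma 11**

*(a) For $0<u\le4$, both $(u-1)^2$ and $\omega(u^{-\alpha})$ are $O(\xi(u))$.*

*(b) There is an absolute constant $C$ such that, for all $u,v\ge1/16$,*
$$\omega(v/u)\le C\big[v(\psi(v)-\psi(u))+2^{13}\omega(u)\big].$$

**Proof** (a) The function $\xi$ is continuous, and positive except at 1. Near 1 we have $\xi(u)\sim\alpha(u-1)^2/2$, and the other two functions are $O((u-1)^2)$. As $u\to0$, both $\xi(u)$ and $\omega(u^{-\alpha})$ are asymptotic to $u^{-\alpha}$.

(b) Let $R$ be the expression in brackets. Taylor's theorem with $\omega''(x)=x^{-2}$ gives $\psi\le2\omega$.

*Case 1: $v\le2^{11}$.* Then $R\ge\psi(v)/16+\omega(u)$.

- If $u\le2^{11}$, both variables lie in a fixed compact interval. So $\omega(v/u)=O((v-1)^2+(u-1)^2)=O(\psi(v)+\omega(u))$.
- If $u>2^{11}$, then $\omega(v/u)\le\ln(16u)=O(\omega(u))$.

*Case 2: $v>2^{11}$.* We have $v\psi(v)\ge v-2$ and $1-\psi(u)\ge\min(u,1/u)\ge1/(256u)$. Hence $R\ge v/(256u)-2+2^{13}\omega(u)$.

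- If $u\le2$, then $R\ge v/(512u)$, while $\omega(v/u)\le v/u$.
- If $u>2$, then $\omega(u)>0.3$, so $R\ge v/(256u)+\omega(u)$. Also $\omega(v/u)\le v/u+\ln u$, and $\ln u=O(\omega(u))$. ∎

**Proof of Lemma 8.** We may assume that $m_t>0$. Item $i$ enters the first $t$ positions when it is requested at some $y>t$ and its jump passes $t$. It leaves them when it is at position $t$ and some jump passes it. In stationarity these two events have equal probability:
$$p_i\sum_{y>t}a(t,y)\nu_y(i)=\mathbb E\Big[\mathbf 1\{\sigma(t)=i\}\sum_{y>t}a(t,y)q_y\Big].\tag{8}$$

Choose a position $Y$ independently of the list, with $\Pr[Y=y]=a(t,y)/m_t$. Then $\sigma(Y)$ has law $\mu_t$. Let $U=q_t/p_t$ and $V=q_Y/p_t$. Both are at least $p_n/p_t\ge1/16$. Dividing (8) by $p_im_t$ gives
$$\mu_t(i)=\mathbb E\big[\mathbf 1\{\sigma(t)=i\}\,V/U\big].\tag{9}$$

Summing (9) over $i$ gives $\mathbb E[V/U]=1$. Summing it with weights $(p_i/p_t)\psi(p_i/p_t)$ gives $\mathbb E[V\psi(V)]=\mathbb E[V\psi(U)]$.

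By (9), $\mu_t(i)/\nu_t(i)=\mathbb E[V/U\mid\sigma(t)=i]$ on the support of $\nu_t$. Jensen's inequality, the two identities just obtained and Lemma 11(b) now give
$$\mathrm{KL}(\nu_t\|\mu_t)\le\mathbb E[-\ln(V/U)]=\mathbb E\,\omega(V/U)\le2^{13}C\,\mathbb E\,\omega(U).$$
Finally, $U=(\sigma(t)/t)^{-\alpha}$ and $\sigma(t)/t\le4$. So Lemma 11(a) gives $\mathbb E\,\omega(U)=O(\eta_t)$. ∎

**Proof of Lemma 9.** Define
$$H_t=\sum_{y>t}a(t,y)\,\mathrm{KL}(\nu_y\|\mu_t),$$
omitting terms of weight zero. This quantity is finite and nonnegative, and $H_n=0$.

A weighted sum $\sum_y\lambda_y\mathrm{KL}(\nu_y\|\mu)$ is minimized when $\mu$ is the weighted average of the $\nu_y$. Also, $a(t-1,y)=a(t,y)-b(t,y)$ for $y>t$. So for $t_0\le t\le n$,
$$H_{t-1}\le\sum_{y\ge t}a(t-1,y)\,\mathrm{KL}(\nu_y\|\mu_t)\le H_t+\mathrm{KL}(\nu_t\|\mu_t)-\sum_{y>t}b(t,y)\,\mathrm{KL}(\nu_y\|\mu_t).$$
Summing over $t$ and applying Lemma 8 gives
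$$\sum_{t=t_0}^n\sum_{y>t}b(t,y)\,\mathrm{KL}(\nu_y\|\mu_t)\le\sum_{t=t_0}^n\mathrm{KL}(\nu_t\|\mu_t)=O(n\eta).\tag{10}$$

Since $\sum_{y>t}a(t,y)(\nu_y-\mu_t)=0$, we also have
$$m_{t-1}(\mu_{t-1}-\mu_t)=a(t-1,t)(\nu_t-\mu_t)-\sum_{y>t}b(t,y)(\nu_y-\mu_t).$$
Therefore
$$mL\le\sum_{t=t_0}^n\|\nu_t-\mu_t\|_{\mathrm{TV}}+\sum_{t=t_0}^n\sum_{y>t}b(t,y)\,\|\nu_y-\mu_t\|_{\mathrm{TV}}.$$
The first sum has at most $n$ terms. The second has total weight at most $n$, because $\sum_tb(t,y)=1$ for each $y$. By the Cauchy–Schwarz inequality, Pinsker's inequality and (10), each sum is $O(\sqrt{n\cdot n\eta})$. ∎

**Proof of Lemma 10.** Call $t\in[t_0,t_1]$ *good* if $\eta_t\le8\eta$. At most $n/8$ positions in this range are not good, so at least $n/4$ are good.

Let $t$ be good. By Lemma 11(a), $\mathbb E(\sigma(t)-t)^2=O(n^2\eta)$. So there is a constant $C$ such that, with $D=Cn\sqrt\eta$, the law $\nu_t$ gives mass at least $7/8$ to $[t-D,t+D]$. If $\eta_*$ is small, Lemma 8 and Pinsker's inequality give $\|\nu_t-\mu_t\|_{\mathrm{TV}}\le1/8$. Then $\mu_t$ gives this interval mass at least $3/4$. It follows that $\|\mu_t-\mu_{t'}\|_{\mathrm{TV}}\ge1/2$ whenever $t$ and $t'$ are good and more than $2D$ apart.

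Select every $(\lfloor2D\rfloor+1)$-th good position, starting from the first. This yields $k\ge n/(4(2D+1))$ positions. We have $k\ge2$ when $\eta_*$ is small and $n\ge16$. By the triangle inequality,
$$L\ge\frac{k-1}2\ge\frac k4\ge\frac n{16(2D+1)}.\qquad∎$$

### A.3. Proving the Main Theorems

**Lemma 12** *Let $0<\varepsilon\le1/2$. Suppose that a 2-regular monotone rule satisfies*
$$d(y)\ge\tfrac23\varepsilon y\ \ (y\ge2),\qquad F(t)\ge\varepsilon t,\qquad\mathrm{span}(x)\le4\varepsilon x+4 .$$
*Then it is $(3/\varepsilon)$-competitive and satisfies the cost bound of Theorem 1.2.*

**Proof** The competitive ratio follows from Lemma 1. Let $X$ be the expected total cost of $T$ accesses, and let $M=4+\ln4$. The right side of (2) is $O(\varepsilon^{-2}n^2\log^2n)$. Summing (1) over time gives
$$X\le T\cdot\mathrm{OPT}(p)+164M(\varepsilon X+T)+O(\varepsilon^{-2}n^2\log^2n).$$
If $164M\varepsilon\le1/2$, rearranging proves the claim.

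Otherwise $\varepsilon$ exceeds an absolute constant. We then apply the proof of Lemma 1 with the static sorted list as the offline list. This gives $X=O(T\cdot\mathrm{OPT}(p)+n^2)$, which has the claimed form. ∎

**Proof of Theorem 1.2.** For $\mathrm{MF}_\varepsilon$ and $y\ge2$ we have $f(y)=\lfloor(1-\varepsilon)y\rfloor$, so the rule is monotone. Since $d(y)=\lceil\varepsilon y\rceil$, Lemma 1 shows that it is $(2/\varepsilon)$-competitive.

A direct calculation gives $F(t)=\lceil\varepsilon(t+1)/(1-\varepsilon)\rceil$. This is nondecreasing and lies between $\varepsilon t$ and $2\varepsilon t+2$. On an edge $(t,y)$ we have $d(y)\le F(f(y))\le F(t)$, so the rule is 1-regular. Also $\mathrm{span}(x)\le3\varepsilon x+4$. Lemma 12 now applies. ∎

**Proof of Theorem 1.3.** For $n\ge Cc^2$ with $C$ large, both lower bounds on $m_t$ in Lemma 6 are at least 1. Apply Theorem 4.1. ∎

**Proof of Theorem 1.1.** The lower bound is Theorem 1.3. For the upper bound, take $\mathrm{MF}_{2/c}$, start it from a stationary distribution, and let $T\to\infty$ in Theorem 1.2. The stationary cost is at most $(1+O(1/c))\mathrm{OPT}+O(1)$. Since $\mathrm{OPT}\ge c$ for large $n$, the stochastic ratio is $1+O(1/c)$. ∎

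**Proof of Theorem 5.1.** Continue the buckets beyond position $n$ in the same pattern, and set $s_0=1$ and $k_0=0$. For $x$ in bucket $j$ we have $f(x)=s_{j-1}$ and $g(x)=s_{j+2}-1$. Hence
$$k_{j-1}\le d(x)<2k_j,\qquad F(x)\ge k_{j+1},\qquad\mathrm{span}(x)=k_{j-1}+k_j+k_{j+1}.$$
A jump from bucket $j$ passes only positions $t$ in buckets $j-1$ and $j$, and these have $F(t)\ge k_j$. So every bucketing rule is monotone and 2-regular.

(a) Let $k=n/B$. By Lemma 1, the competitive ratio is at most $2B$. Taking $y=s_B$ shows that it is at least $2((B-1)k+1)/(k+2)$, which is $\Omega(B)$ for $B\ge2$. For $B=1$ the rule is MTF.

Since $\mathrm{span}\le3k$, Theorem 3.1 bounds the stationary excess by $O(n/B)$. Under Zipf($\alpha$) with $\alpha<1$, this is $O(\mathrm{OPT}/B)$. Theorem 1.3 with $c=2B$ gives the matching lower bound.

(b) The first bucket has size one. For $y$ in bucket $j\ge2$ we have $y\ge s_j\ge(1+\varepsilon)s_{j-1}$, so $d(y)\ge\varepsilon y/(1+\varepsilon)\ge\frac23\varepsilon y$. For $x$ in bucket $j$ we have $F(x)\ge\varepsilon s_{j+1}\ge\varepsilon x$, and
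$$\mathrm{span}(x)\le2(\varepsilon x+1)+\varepsilon(x+\varepsilon x+1)+1\le4\varepsilon x+4 .$$
So Lemma 12 applies. As in the proof of Theorem 1.1, the stochastic ratio under Zipf($\alpha$) is $1+O(\varepsilon)$ for large $n$. Theorem 1.3 with $c=3/\varepsilon$ shows that it is $1+\Omega(\varepsilon)$. ∎
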